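# Decision-Calibrated Shrinkage for High-Dimensional Optimization with Noisy Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimization problems whose $m\times p$ constraint matrix is fixed but arbitrary, and is seen only through $n\ge2$ independent noisy observations. Even an optimally weighted linear shrinkage estimator can mispredict a constraint by order $\sqrt p$ noise standard deviations at the solution computed from it. We construct one estimated matrix that is accurate at its own solutions, simultaneously for a prespecified finite family of programs, convex or not. It is also accurate at the decisions of prespecified competing methods run on a pilot observation.

Let the noise be sub-Gaussian, with a known bound on its scale and otherwise unknown law and correlation. For fixed $n$, the error is at most of order $(mp)^{1/(4n-2)}$, up to factors logarithmic in the dimensions and the size of the family. With two observations and independent rows the bound becomes $p^{1/6}$, and we prove that this exponent is optimal. For one uncertain row and $K$ programs, with $p^2\le K\le e^p$, the minimax error has exact order $p^{1/6}(\log K)^{1/3}$. For Gaussian white noise of unknown variance, the error is polylogarithmic. The basic two-observation estimator needs polynomially many solver calls. We make no efficiency claim for the others.

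## 1 Introduction

Large optimization models often contain many uncertain coefficients, each measured only a few times. Gupta and Rusmevichientong (2021) call this the small-data, large-scale regime. The usual practice is to estimate the coefficients once and to pass the estimate to a solver whenever a decision is needed. The solver then favors the directions in which the estimate is too optimistic, an effect known as the optimizer's curse (Smith and Winkler, 2006). A posterior mean is immune to it on average over the prior (Dawid, 1994), but this gives no guarantee for a particular matrix.

Robust and distributionally robust optimization protect the solution with a safety margin (Ben-Tal and Nemirovski, 2000; Mohajerin Esfahani and Kuhn, 2018). Xu, Caramanis and Mannor (2016) analyze the nominal and robust methods for noisy constraints in high dimensions. For uncertain objectives, Gupta and Rusmevichientong (2021) and Gupta, Huang and Rusmevichientong (2024) debias the in-sample performance of policies for a given problem. Forner, Ahn and Gangammanavar (2026) train decision-aware predictions of right-hand sides from contextual data.

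Our starting point is Huang, Parolya and van Essen (2024). In the spirit of Ledoit and Wolf (2004), they combine the sample average with a target matrix and estimate the optimal weights consistently from any $n\ge2$ observations. Their output is a single matrix, which can be used with any objective and keeps the constraints linear. Their theorems concern the Frobenius loss. They leave open how to select the targets, and how to bring the objective, the right-hand side and the decisions into the estimator. We ask how trustworthy a single estimated matrix can be *at the decisions that are computed from it*.

The closest ideas come from learning theory. Multicalibration (Hébert-Johnson et al., 2018) repeatedly corrects a predictor along a test that it fails. Decision calibration and omniprediction turn such tests into guarantees for downstream decisions (Zhao et al., 2021; Gopalan et al., 2022; Noarov et al., 2023). We borrow this correction loop. We also borrow randomized reuse of a holdout set (Dwork et al., 2015; Bassily et al., 2016), the exponential mechanism (McSherry and Talwar, 2007), and the control of selection bias by information (Russo and Zou, 2016).

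Our two-observation upper bound is the analogue of what these tools give for many independent bounded examples. Here, however, the holdout is one matrix whose entries may be dependent. The new ingredients are a reuse inequality for such a matrix, a staged construction in which each further observation lowers the exponent, and a lower bound against all estimators.

We make four contributions.

1. For every true matrix and every sub-Gaussian noise law with a known scale bound, we obtain error $(mp)^{1/(4n-2)}$ at the estimator's own solutions, up to a factor $n$ and logarithms (Theorem 3.2). The number of programs enters only through its logarithm.
2. For two observations and independent rows we obtain $p^{1/6}$ per constraint (Theorem 3.3), with a matching lower bound (Theorem 4.1).
3. For Gaussian white noise of unknown variance, the error is polylogarithmic already for $n=2$ (Theorem 3.4).
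4. With a margin equal to the error bound, the plug-in solutions are truly feasible with high probability. They are at least as good as every listed pilot-based decision that is truly feasible with twice that margin (Corollary 3.5).

Section 2 states the problem. Section 3 constructs and analyzes the estimator, Section 4 proves the lower bound, and Section 5 concludes. Two lemmas are proved in the appendix.

## 2 Problem setup

We study programs of the form
$$
\max_{x\in X}\{f(x): Ax\le b\},\tag{1}
$$
where $f$, $X\subseteq\mathbb R^p$ and $b\in\mathbb R^m$ are known and $A\in\mathbb R^{m\times p}$ is unknown. Neither $f$ nor $X$ needs any convexity. The observations are
$$
Y_j=A+Z_j,\qquad j=0,\dots,L,\qquad L=n-1\ge1,
$$
and we call $Y_0$ the *pilot*. We write $N=mp$ and $\langle B,C\rangle=\operatorname{tr}(BC^\top)$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $B/\|B\|$ means $0$ when $B=0$.

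Under white noise of standard deviation $\sigma$, one observation predicts each entry of $Ax$ to within about $\sigma\|x\|$, provided that $x$ is fixed in advance. At an optimized $x$ this fails, even after linear shrinkage.

**Example 2.1.** Take standard Gaussian noise, fixed $n$, $m=p\to\infty$, and the quasi-shrinkage estimator $\hat\alpha\bar A+\hat\beta\mathbf 1\mathbf 1^\top$ of Huang et al., where $\bar A$ is the sample average. Let the first row be $a_1=e_1$, and let the other rows be balanced sign vectors whose constraints are slack. Then $\hat\alpha\to n/(n+1)$.

Minimize $\|x\|$ subject to $a_1^\top x\le-1$. The plug-in solution is $\hat x=-\hat a_1/\|\hat a_1\|^2$, where $\|\hat a_1\|\asymp\sqrt p$, and $a_1^\top\hat x\to0$ in probability. The violation is therefore of order $\sqrt p\,\|\hat x\|$.

The error of constraint $i$ at $\hat x$ is $\langle e_i\hat x^\top,A-\hat A\rangle$. We thus need the residual $A-\hat A$ to be nearly orthogonal to matrices that depend on $\hat A$ itself.

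**Definition 2.2.** A *target rule* is a measurable map $U(Y_0,B)$ that takes the pilot and a candidate matrix $B$, and returns an $m\times p$ matrix of norm at most one. An estimate $\hat A$ is *$\varepsilon$-calibrated* for the rules $U_1,\dots,U_K$ if
$$
\max_{k\le K}\big|\langle U_k(Y_0,\hat A),\,A-\hat A\rangle\big|\le\varepsilon .\tag{2}
$$

No continuity is required. A rule may, for example, solve an integer program with constraint matrix $B$.

## 3 Decision-calibrated shrinkage estimator

### 3.1 Assumptions and interpretations

A random matrix $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle V,Z\rangle}\le e^{\sigma^2\|V\|^2/2}$ for every fixed $V$. We assume the following.

**(A.1)** The matrices $Z_0,\dots,Z_L$ are independent and $\sigma$-sub-Gaussian, and the bound $\sigma>0$ is known.

**(A.2)** The target rules $U_1,\dots,U_K$ are specified before the data are seen.

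Nothing is assumed about $A$. The entries within one observation may be dependent, and the observations need not have the same law.

**Connection to the correlated noise model.** Huang et al. take $Z_j=\Sigma^{1/2}E_j$, where $E_j$ has i.i.d. entries. If these entries are $\sigma_0$-sub-Gaussian, then (A.1) holds for any $\sigma^2\ge\sigma_0^2\|\Sigma\|_{\rm op}$. Our tail condition is stronger than their moment condition, while our dependence condition is weaker.

**Connection to quasi-shrinkage.** The normal equations of their oracle make its residual orthogonal to $\bar A$ and to a fixed target. Condition (2) is an approximate system of normal equations in which the targets move with the estimate.

**Bayesian interpretation.** For a posterior mean, each inner product in (2) has mean zero under the prior. Our bounds hold with high probability for each fixed $A$.

### 3.2 Estimating procedure

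Fix a failure probability $\delta\in(0,1)$ and set
$$
h=\log\frac{20nNK}{\delta},\qquad q=\Big(1+\frac Nh\Big)^{1/(4n-2)},\qquad \rho=3\sigma q,\qquad r_j=4j\rho .\tag{3}
$$
From now on we suppress the argument $Y_0$ of the rules.

The estimator starts at the pilot and is corrected in $L$ stages. Stage $j$ uses $Y_j$, and overfits it more as it makes more corrections. To limit this, each stage is calibrated against *every sequence of corrections that the next stage could make*. The next stage is then forced to be much shorter.

#### 3.2.1 Families of targets

We define countable indexed families $\mathcal F_L,\dots,\mathcal F_0$ of target rules, in this order. Each member $F$ has a length $\ell(F)\ge h$.

The family $\mathcal F_L$ consists of the $2K$ rules $\pm U_k$, each of length $h$. For $j\ge1$, a rule $F\in\mathcal F_j$ defines the *move*
$$
B\longmapsto B+r_j\sqrt{\ell(F)}\,F(B).\tag{4}
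$$
For a nonempty finite word $\tau=(F_1,\dots,F_t)$ over $\mathcal F_j$, let $B^\tau$ be the result of applying its moves to $B$ in order. The family $\mathcal F_{j-1}$ has one member for each such word:
$$
F_\tau(B)=\frac{B^\tau-B}{\|B^\tau-B\|},\qquad \ell(F_\tau)=\ell(\tau):=\sum_{i=1}^t\ell(F_i).
$$
None of these rules depends on $Y_1,\dots,Y_L$.

Let $\kappa_j=\sum_{F\in\mathcal F_j}e^{-\ell(F)}$. Then $\kappa_L=\delta/(10nN)$, and summing a geometric series gives $1/\kappa_{j-1}=1/\kappa_j-1$. Hence
$$
\kappa_j\le\kappa:=\frac{\delta}{9nN}\qquad(0\le j\le L).\tag{5}
$$

#### 3.2.2 Randomized corrections

Set $A_0=Y_0$. Stage $j=1,\dots,L$ starts from $B=A_{j-1}$ and repeats the following steps at most $N$ times.

1. Give the symbol *stop* weight $1$, and give each $F\in\mathcal F_j$ the weight
$$
\exp\Big\{\frac{\sqrt{\ell(F)}}{\rho}\Big(\langle F(B),Y_j-B\rangle-(r_j+\rho)\sqrt{\ell(F)}\Big)\Big\}.\tag{6}
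$$
2. Draw one option with probability proportional to its weight.
3. If it is *stop*, end the stage. Otherwise apply the move (4).

Let $A_j$ be the final value of $B$. The estimator is $\hat A=A_L$.

The exponent in (6) is at most $\|Y_j-B\|^2/(4\rho^2)-\ell(F)$, so the weights are summable. The estimator is the pilot plus a linear combination of adaptively chosen targets.

For $n=2$ the procedure uses only the finite family $\mathcal F_1$, and it evaluates the rules at most $NK$ times. For $n\ge3$ the early stages draw from infinite families, and we do not claim an efficient implementation.

### 3.3 Analysis of error

The first result limits how much a sequence of draws can overfit one noise matrix. It is essential that the strengths of the draws add in squares.

**Lemma 3.1.** *Let $Z$ be $\sigma$-sub-Gaussian. Draw $\tau=(k_1,\dots,k_T)$ successively from a countable set, with*
$$
\mathbb P(k_t=k\mid Z,k_1,\dots,k_{t-1})\ \propto\ c_t(k)\,e^{\langle V_t(k),Z\rangle}.
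$$
*Here $c_t(k)\ge0$ and $V_t(k)$ are determined by $k$ and the earlier draws, and the normalizing sums are finite and positive for every matrix $Z$. Let $\mathcal T$ be a finite set of sequences on which $\sum_t\|V_t(k_t)\|^2\le v^2$. Then, for every function $G$ with $\|G(\tau)\|\le1$ and every $u>0$,*
$$
\mathbb P\Big(\tau\in\mathcal T,\ \langle G(\tau),Z\rangle>2\sigma^2v+\sigma\sqrt{2u}\Big)\le e^{-u}.
$$

*Proof.* See Appendix A.1. ∎

**Theorem 3.2.** *Under (A.1) and (A.2), for every $A$, the estimator $\hat A$ is $\varepsilon_n$-calibrated with probability at least $1-\delta$, where*
$$
\varepsilon_n=12\,n\,\sigma\sqrt h\,\Big(1+\frac{mp}{h}\Big)^{1/(4n-2)} .
$$

*Proof.* Put
$$
R_0=2\sigma\sqrt{N+h}=2\sigma\sqrt h\,q^{2L+1},\qquad R_j=\frac{2\sigma^2}{\rho^2}R_{j-1}.
$$
Note that $\sqrt2\,\sigma\le\rho/2$ and that $R_j$ decreases. We show by induction that, outside events of small probability,
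$$
\langle F(A_j),A-A_j\rangle\le\big(r_j+\tfrac52\rho\big)\sqrt{\ell(F)}+R_j\qquad\text{for all }F\in\mathcal F_j.\tag{7}
$$

For a standard Gaussian matrix $W$ independent of $Z_0$,
$$
\mathbb Ee^{\|Z_0\|^2/(4\sigma^2)}=\mathbb Ee^{\langle W,Z_0\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|W\|^2/4}=2^{N/2}.\tag{8}
$$
Thus $\|Z_0\|\le R_0$ except with probability $e^{-h}\le\kappa$. This gives (7) for $j=0$. Now suppose that (7) holds for $j-1$.

*Step 1: the draws are accurate.* A rule with $\langle F(B),Y_j-B\rangle<r_j\sqrt{\ell(F)}$ has weight below $e^{-\ell(F)}$. By (5), a given draw selects such a rule with probability at most $\kappa$. If some rule has $\langle F(B),Y_j-B\rangle>(r_j+2\rho)\sqrt{\ell(F)}$, then its weight exceeds $e^{\ell(F)}$, and *stop* has probability at most $\kappa$.

Hence, except with probability $2N\kappa$, both of the following hold:

- (i) every executed move satisfies $\langle F(B),Y_j-B\rangle\ge r_j\sqrt{\ell(F)}$;
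- (ii) if *stop* is drawn, then $\langle F(A_j),Y_j-A_j\rangle\le(r_j+2\rho)\sqrt{\ell(F)}$ for all $F\in\mathcal F_j$.

*Step 2: the stage is short.* The matrix $Z_j$ is independent of $(Y_0,A_{j-1})$. By the sub-Gaussian tail bound and (5), except with probability $\kappa$,
$$
\langle F(A_{j-1}),Z_j\rangle\le\sigma\sqrt{2\ell(F)}\le\tfrac\rho2\sqrt{\ell(F)}\qquad\text{for all }F\in\mathcal F_{j-1}.\tag{9}
$$
Let $\tau$ be the word executed in stage $j$, and suppose that it is nonempty. By (i), each move lowers $\|Y_j-B\|^2$ by at least $r_j^2\ell(F)$. Write $s=\|A_j-A_{j-1}\|$ and $g=\langle F_\tau(A_{j-1}),Y_j-A_{j-1}\rangle$. Summing over the moves gives
$$
0<r_j^2\ell(\tau)\le 2sg-s^2\le g^2 ,
$$
and in particular $g>0$. Since $F_\tau\in\mathcal F_{j-1}$, the induction hypothesis and (9) give
$$
r_j\sqrt{\ell(\tau)}\le g\le(r_{j-1}+3\rho)\sqrt{\ell(\tau)}+R_{j-1}.
$$
As $r_j-r_{j-1}=4\rho$, it follows that
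$$
\rho\sqrt{\ell(\tau)}\le R_{j-1}.\tag{10}
$$
This also holds for the empty word, whose length is zero.

The number of moves is therefore at most $R_0^2/(\rho^2h)\le\frac49(1+N/h)<N$. So the stage ends by drawing *stop*, and (ii) applies.

*Step 3: a short stage overfits little.* Condition on all observations and draws before stage $j$, and pad the stage to $N$ draws by repeating *stop*. The draws have the form in Lemma 3.1, with $Z=Z_j$ and
$$
V_t(F)=\sqrt{\ell(F)}\,F(B)/\rho,\qquad V_t(\textit{stop})=0.
$$
Let $\mathcal T$ consist of the sequences satisfying (10). This set is finite by (5), and we may take $v=R_{j-1}/\rho^2$.

For each $F\in\mathcal F_j$, apply the lemma with $G=-F(A_j)$ and $u=\ell(F)$. By (5), outside an event of probability $\kappa$, inequality (10) implies
$$
-\langle F(A_j),Z_j\rangle\le R_j+\tfrac\rho2\sqrt{\ell(F)}\qquad\text{for all }F\in\mathcal F_j .
$$
Adding this to (ii) proves (7) for $j$.

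The total failure probability is at most $\kappa+L(2N+2)\kappa<\delta$. Finally, $R_L=2\sigma q\sqrt h\,(2/9)^L\le\rho\sqrt h/2$. For $j=L$, inequality (7) therefore bounds the left side of (2) by $(4L+3)\rho\sqrt h\le\varepsilon_n$. ∎

When $m\asymp p$, the bound is $p^{1/(2n-1)}$ up to logarithms. For individual constraints with independent noise, the power of $m$ can be removed at $n=2$.

**Theorem 3.3.** *Let $n=2$ and assume (A.1) and (A.2). Suppose that the rows of $Z_1$ are independent and that each $U_k$ is supported on one fixed row. Run the procedure with $q=(1+p/h)^{1/6}$. Then, for every $A$, with probability at least $1-\delta$, the estimator is $\varepsilon$-calibrated with*
$$
\varepsilon=24\,\sigma\,h^{1/3}(p+h)^{1/6}.
$$

*Proof.* Step 1 above is unchanged. By (8) in dimension $p$, all rows of $Y_1-Y_0$ have norm at most $4\sigma\sqrt{p+h}$, except with probability $2me^{-h}$.

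A move in row $i$ lowers the squared distance from that row of $B$ to that row of $Y_1$ by at least $16\rho^2h$. The number $t_i$ of such moves thus satisfies
$$
t_i\le\frac{\sigma^2(p+h)}{\rho^2h}<p.\tag{11}
$$
Hence fewer than $N$ moves are made, and *stop* is drawn.

Condition on $Y_0$ and on all rows of $Z_1$ except row $i$. Apply Lemma 3.1 to that row, with $\mathcal T$ the set of sequences satisfying (11). Moves in other rows have $V_t=0$, so we may take $v=\sigma\sqrt{p+h}/\rho^2$. Then $2\sigma^2v\le\rho\sqrt h/2$.

Take $u=h$ and sum over all $F\in\mathcal F_1$. This gives $-\langle F(\hat A),Z_1\rangle\le\rho\sqrt h$ for all $F$, at a further cost of $\kappa$ in probability. Together with (ii), the error is at most $7\rho\sqrt h\le\varepsilon$. The failure probabilities sum to at most $5N\kappa<\delta$. ∎

Gaussian data can be split into independent parts by adding and subtracting artificial noise (see, e.g., Rasines and Young, 2023). This supplies as many stages as we need, while most of the information stays in the pilot.

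**Theorem 3.4.** *Let $n\ge2$, let all noise entries be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ unknown, and assume (A.2). Let $\eta\in(0,1/2]$, and let $N$ exceed an absolute constant. From the data one can construct a pilot $Y_0'$, an estimator $\hat A$ and a number $\varepsilon$ with the following property. For every $A$, with probability at least $1-1/N$, the estimator is $\varepsilon$-calibrated with respect to the pilot $Y'_0$, and*
$$
\varepsilon\le C\,\frac{\sigma}{\sqrt{n\eta}}\,(\log N)^{3/2}\sqrt{\log(NK)} ,
$$
*where $C$ is absolute. Moreover, $\mathbb E\|Y_0'-\bar A\|^2\le2\eta N\sigma^2/n$.*

*Proof.* The estimate $\hat\sigma^2=\|Y_0-Y_1\|^2/(2N)$ is unbiased for $\sigma^2$ and independent of $\bar A$. Put $L'=\lceil\log N\rceil$, $w_0=1-\eta$ and $w_1=\dots=w_{L'}=\eta/L'$. Draw independent matrices $W_j$ with i.i.d. $\mathcal N(0,\hat\sigma^2/(nw_j))$ entries, and set
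$$
Y_j'=\bar A+W_j-\sum_iw_iW_i .
$$
Given $\hat\sigma$, the entries of $Y_0'-\bar A$ have variance $\hat\sigma^2\eta/(n(1-\eta))$. This proves the last claim.

Apply Section 3.2 to $Y'_0,\dots,Y'_{L'}$, with scale bound $\hat\sigma\sqrt{L'/(n\eta)}$ and failure probability $\delta$. Let $\varepsilon$ be the resulting bound of Theorem 3.2.

Condition on $\hat\sigma$. If $\bar A-A$ had i.i.d. $\mathcal N(0,\hat\sigma^2/n)$ entries, the matrices $Y_j'-A$ would have the same joint law as the $W_j$. The reason is that $\sum_iw_iW_i$ has this same distribution and is independent of the differences $W_j-\sum_iw_iW_i$. Calibration would then fail with probability at most $\delta$.

Put $z=\sigma^2/\hat\sigma^2-1$. Chi-square concentration gives $z^2\le C_1\log N/N\le1/4$, except with probability $1/(2N)$. On this event, the likelihood ratio of the true law of $\bar A$ to the hypothetical law has second moment
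$$
(1-z^2)^{-N/2}\le N^{C_1}
$$
under the latter. By the Cauchy–Schwarz inequality, the true conditional failure probability is at most $(N^{C_1}\delta)^{1/2}$.

Take $\delta=N^{-C_1-2}/4$. In (3) we then have $q\le2$ and $h=O(\log(NK))$, which gives the stated bound. ∎

### 3.4 Choice of target matrices

We now choose the targets from the programs to be solved. Consider $Q$ programs $(f_k,X_k,b_k)$ of the form (1). For each, fix a function $\nu_k$ with $\nu_k(x)\ge\|x\|$ on $X_k$, and define the plug-in program
$$
\max_{x\in X_k}\{f_k(x): Bx+\varepsilon\,\nu_k(x)\mathbf 1\le b_k\}.\tag{12}
$$
If $X_k$ is bounded, $\nu_k$ may be constant, and the constraints remain linear.

We use the following measurable functions of $(Y_0,B)$:

- the output $x_{k0}$ of a fixed solver for (12), set to zero when there is no optimum;
- competing decisions $x_{k1},\dots,x_{kJ}$, such as nominal, shrinkage or robust solutions computed from the pilot over a grid of tuning parameters;
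- a vector $y_k$ of constraint weights, such as dual prices.

As target rules take
$$
\frac{y\,x_{kj}^\top}{\|y\,x_{kj}^\top\|},\qquad y\in\{e_1,\dots,e_m,y_k\},\quad 0\le j\le J,\quad k\le Q.
$$
Add the three matrices obtained by Gram–Schmidt from $B$, $Y_0$ and a fixed target $U$. There are $K=Q(J+1)(m+1)+3$ rules. The calibration bound depends on the rules only through $K$, so using it as $\varepsilon$ in (12) is not circular.

**Corollary 3.5.** *On the calibration event of Theorem 3.2 or Theorem 3.4, with all rules evaluated at the corresponding pilot and $B=\hat A$, the following hold for all $k$ and $j$.*

*(a) The constraints are predicted accurately:*
$$
\|(A-\hat A)x_{kj}\|_\infty\le\varepsilon\|x_{kj}\|,\qquad |y_k^\top(A-\hat A)x_{kj}|\le\varepsilon\|y_k\|\|x_{kj}\|.
$$

*(b) If (12) has an optimum, then $Ax_{k0}\le b_k$.*

*(c) If $x_{kj}\in X_k$ and $Ax_{kj}+2\varepsilon\nu_k(x_{kj})\mathbf 1\le b_k$, then (12) is feasible and its value is at least $f_k(x_{kj})$.*

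*(d) With $Y_0$ denoting the pilot,*
$$
\|\hat A-A\|^2\le\min_{\alpha,\beta}\|\alpha Y_0+\beta U-A\|^2+3\varepsilon^2 .
$$

*Proof.* Part (a) is (2). It gives $Ax_{k0}\le\hat Ax_{k0}+\varepsilon\nu_k(x_{k0})\mathbf 1\le b_k$, which is (b). It also shows that a decision as in (c) is feasible for (12).

For (d), let $\Pi$ be the projection onto the span of $\hat A$, $Y_0$ and $U$. Then
$$
\|\hat A-A\|^2=\|\Pi(\hat A-A)\|^2+\|A-\Pi A\|^2 .
$$
The first term is at most $3\varepsilon^2$, and the second is at most the stated minimum. ∎

Parts (b) and (c) use only rules supported on one row, so they also hold with the bound of Theorem 3.3, under its assumptions.

**Remark 3.6.** In Theorem 3.4, fix $n$ and $\sigma$, and take $\eta=1/\log N$ and $\log K\le N^{1-c}$ for some $c>0$. Then $\varepsilon^2$ and $\|Y_0'-\bar A\|^2$ are $o(N)$ in probability. The asymptotic oracle of Huang et al. has $\alpha^*\in[0,1]$, so (d) shows that our normalized Frobenius loss is asymptotically no larger than theirs. Under (A.1) alone, the comparison in (d) is with shrinkage of the pilot, not of the full sample average.

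## 4 Lower bound for two observations

The exponent $1/6$ is already forced by one uncertain row $a\in\mathbb R^p$ that is priced into the objective. Consider $K$ programs that maximize
$$
\Phi_k(x,a)=a^\top x-\psi_k(x)
$$
over subsets of the unit ball, with fixed measurable solution maps $x_k(\cdot)$. An estimate should predict the payoff of its own decisions, and these decisions should be no worse than the ones computed from the pilot. We measure failure in either respect by
$$
\mathcal L=\max_k\max\Big\{\big|(\hat a-a)^\top x_k(\hat a)\big|,\ \ \Phi_k(x_k(Y_0),a)-\Phi_k(x_k(\hat a),a)\Big\}.
$$
Define
$$
\mathcal R(p,K)=\sup_{\text{programs}}\ \inf_{\hat a}\ \sup_{a,\ \text{noise satisfying (A.1)}}\mathbb E\,\mathcal L ,
$$
where the infimum runs over all randomized estimators based on $(Y_0,Y_1)$.

**Theorem 4.1.** *There are absolute constants $c,C,p_0>0$ such that, for $p\ge p_0$ and $p^2\le K\le e^p$,*
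$$
c\,\sigma p^{1/6}(\log K)^{1/3}\le\mathcal R(p,K)\le C\,\sigma p^{1/6}(\log K)^{1/3}.
$$
*The lower bound holds with convex programs and identically distributed observations.*

If decisions and forecasts could be reported separately, one could decide with $Y_0$ and forecast with $Y_1$, with error $O(\sigma\sqrt{\log K})$. The factor $(p/\log K)^{1/6}$ is thus the price of deriving both from a single estimate.

The proof uses two models that generate the same data but disagree about the truth.

**Lemma 4.2.** *For every integer $d\ge16$ there are jointly distributed $a,a',Y_0,Y_1\in[-1,1]^d$ and $w\in\mathbb R$ with the following properties, where $C_0$ is absolute.*

*(i) Given $a$, the vectors $Y_0-a$ and $Y_1-a$ are i.i.d. and $\sqrt2$-sub-Gaussian. The same holds with $a'$ in place of $a$.*

*(ii) $\|Y_0\|=\sqrt d$ and $\mathbb E\big(\sqrt d/8-Y_0^\top a'/\sqrt d\big)_+\le1$.*

*(iii) $\mathbb E[a'-a\mid w,Y_0,Y_1]=w\,\mathbb E[a'\mid w,Y_0,Y_1]$, with $\mathbb Ew\le-1/d$ and $\mathbb Ew^2\le C_0^2/d^2$.*

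*Proof.* See Appendix A.2. ∎

*Proof of Theorem 4.1. Upper bound.* Apply Theorem 3.2 with $m=1$, $\delta=1/p$ and the $2K$ rules $x_k(B)$ and $x_k(Y_0)$. Since $x_k(\hat a)$ is optimal for $\hat a$, calibration gives $\mathcal L\le2\varepsilon_2$.

There are at most $p$ moves, each of size at most $\varepsilon_2/2$. So in all cases
$$
\mathcal L\le2\|\hat a-a\|\le2\|Z_0\|+p\varepsilon_2 .
$$
As $\mathbb E\|Z_0\|^2\le p\sigma^2$, we obtain $\mathbb E\mathcal L\le3\varepsilon_2+2\sigma$. This has the stated order because $h\asymp\log K\le p$.

*Lower bound.* By scaling, take $\sigma=\sqrt2$. Use $M$ blocks of $d$ coordinates, where $Md\le p$, and divide the blocks into groups of size $H$. These integers are chosen at the end. Place independent copies of Lemma 4.2 in the blocks, and set the remaining coordinates to zero. A subscript $i$ now denotes a block.

*Step 1: the programs.* For a nonempty set $S$ of blocks and $\lambda\ge0$, maximize
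$$
|S|^{-1/2}\sum_{i\in S}\big[a_i^\top z_i+\lambda\log(1-\|z_i\|)\big]
$$
over $\|z_i\|\le1$, with $z_i=0$ outside $S$. The logarithm is omitted when $\lambda=0$. The decision is $x=z/\sqrt{|S|}$. This is a convex program, and it has the solution
$$
z_i=\Big(1-\frac{\lambda}{\|a_i\|}\Big)_+\frac{a_i}{\|a_i\|}\qquad(i\in S),
$$
with $z_i=0$ when $a_i=0$.

Include $\lambda=0$ with every nonempty subset of every group. Also include the two programs in which $S$ contains all blocks and $\lambda\in\{0,\lambda_0\}$, where $\lambda_0=\sqrt d/8$. There are at most $p2^H+2$ programs.

Suppose that $\hat a$ has worst-case risk $\varepsilon<\infty$. By Lemma 4.2(i), $\mathbb E\mathcal L\le\varepsilon$ whether we regard $a$ or $a'$ as the truth.

*Step 2: accuracy within blocks.* Regard $a'$ as the truth, and put
$$
u_i=\frac{\hat a_i}{\|\hat a_i\|},\qquad \xi_i=u_i^\top a_i'-\|\hat a_i\|,\qquad g_i=\Big(\frac{Y_{0,i}}{\sqrt d}-u_i\Big)^{\!\top}a_i' .
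$$
Within each group, take $S$ to be the set where $\xi_i>0$, where $\xi_i<0$, or where $g_i>0$. This shows that the sums over the group satisfy
$$
\sum|\xi_i|\le2\sqrt H\,\mathcal L,\qquad \sum(g_i)_+\le\sqrt H\,\mathcal L .
$$
Let $\bar{\mathbb E}$ denote expectation averaged over the blocks. Since $\|\hat a_i\|=Y_{0,i}^\top a_i'/\sqrt d-g_i-\xi_i$, Lemma 4.2(ii) gives
$$
\bar{\mathbb E}|\xi_i|\le\frac{2\varepsilon}{\sqrt H},\qquad \bar{\mathbb E}(\lambda_0-\|\hat a_i\|)_+\le1+\frac{3\varepsilon}{\sqrt H}.
$$
Set $\Gamma_i=\min(1,\lambda_0/\|\hat a_i\|)\,u_i^\top a_i'$. Then $|\Gamma_i-\lambda_0|$ is at most $|\xi_i|+(\lambda_0-\|\hat a_i\|)_+$, and also at most $2\sqrt d$. Therefore
$$
\bar{\mathbb E}(\Gamma_i-\lambda_0)^2\le2\sqrt d\,\big(1+5\varepsilon/\sqrt H\big).\tag{13}
$$

*Step 3: disagreement across blocks.* Let $D$ be the difference between the plug-in solutions of the two programs that use all blocks. Its blocks are
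$$
D_i=M^{-1/2}\min(1,\lambda_0/\|\hat a_i\|)\,u_i .
$$
The payoff of each solution is predicted with mean absolute error at most $\varepsilon$ under both truths. Hence $|\mathbb E\,D^\top(a-a')|\le4\varepsilon$.

On the other hand, $D$ depends only on the data and the estimator's own randomness. By Lemma 4.2(iii) and the independence of the blocks,
$$
\mathbb E\,D^\top(a-a')=-\sqrt M\;\bar{\mathbb E}[w_i\Gamma_i].
$$
Write $\Gamma_i=\lambda_0+(\Gamma_i-\lambda_0)$, and use (13) with the Cauchy–Schwarz inequality. We get
$$
4\varepsilon\ge\sqrt{\frac Md}\left[\frac18-C_0\Big(\frac2{\sqrt d}+\frac{10\,\varepsilon}{\sqrt{dH}}\Big)^{1/2}\right].
$$
For suitable absolute constants $d_0\in\mathbb N$, $d_0\ge16$, and $c_1>0$, the bracket is at least $1/16$ whenever $d\ge d_0$ and $\varepsilon\le c_1\sqrt{dH}$. Thus, for $d\ge d_0$,
$$
\varepsilon\ge\min\Big\{c_1\sqrt{dH},\ \tfrac1{64}\sqrt{M/d}\Big\}.\tag{14}
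$$

*Step 4: the parameters.* Take
$$
H=\lceil c_2\log K\rceil,\qquad d=d_0\big\lceil(p/H)^{1/3}\big\rceil,\qquad M=H\big\lfloor p/(dH)\big\rfloor .
$$
For small $c_2$ and large $p_0$, we have $dH\le p$, $M\ge p/(2d)$ and $p2^H+2\le K$. Both terms in (14) are then at least a constant times $p^{1/6}H^{1/3}$. ∎

**Remark 4.3.** The loss $\mathcal L$ is at most twice the calibration error for the rules $x_k(B)$ and $x_k(Y_0)$. Placing the construction in one row therefore shows that the exponent in Theorem 3.3 is optimal. Spreading it over all $mp$ entries does the same for Theorem 3.2 at $n=2$, for general target rules. We do not claim that $(mp)^{1/6}$ is optimal for rank-one rules.

## 5 Conclusion

A single estimated constraint matrix can be made accurate at its own solutions, for a large prespecified family of programs and without any structure in the true matrix. The targets that achieve this are built from the solutions themselves. With two observations and independent sub-Gaussian rows, the error per constraint falls from $\sqrt p$ to $p^{1/6}$ up to logarithms, and no estimator attains a smaller exponent over this class of noise laws. More observations lower the exponent toward zero. Under Gaussian white noise, two observations give a polylogarithmic error at no asymptotic cost in Frobenius loss relative to quasi-shrinkage.

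Three questions remain open. We do not know whether the exponent $1/(4n-2)$ is optimal for $n\ge3$. We do not know whether the multistage bounds can be reached with polynomially many solver calls. Finally, our proofs use sub-Gaussian tails and do not cover noise with only $4+\epsilon$ moments.

## Appendix A: Supplemental proofs

### A.1 Proof of Lemma 3.1

For one Gibbs draw, the link between information and bias is known (Aminian et al., 2021). We combine it with the orthogonality of martingale increments and a change of measure.

Let $E$ be the event in the lemma, intersected with $\{\|Z\|\le R\}$. It suffices to bound $\mathbb P(E)$ for each finite $R$. Suppose that $\mathbb P(E)=e^{-u'}>0$, and put $\mathbb Q=\mathbb P(\cdot\mid E)$. Under $\mathbb Q$, the matrix $Z$ is bounded and $\tau$ takes finitely many values. The log-normalizers are finite convex functions of $Z$, hence continuous. All expectations below are therefore finite.

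Define
$$
\bar Z_t=\mathbb E_{\mathbb Q}[Z\mid k_1,\dots,k_t],\qquad \mu=\big(\mathbb E_{\mathbb Q}\|\bar Z_T\|^2\big)^{1/2},\qquad I=\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mathbb Q_{Z\mid\tau}\,\|\,\mathbb P_Z).
$$
The variational inequality for relative entropy gives
$$
\mathrm{KL}(\mathbb Q_{Z\mid\tau}\,\|\,\mathbb P_Z)\ge\langle V,\bar Z_T\rangle-\sigma^2\|V\|^2/2\qquad\text{for every }V.
$$
Taking $V=\bar Z_T/\sigma^2$ and averaging over $\tau$, we obtain
$$
\mu^2\le2\sigma^2I.\tag{15}
$$

Let $p_t(k\mid z)$ be the sampling probability in the lemma, and let $q_t(k)=\mathbb Q(k_t=k\mid k_1,\dots,k_{t-1})$. Factoring the joint laws of $(Z,\tau)$ gives
$$
u'=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=I+\sum_{t=1}^T\mathbb E_{\mathbb Q}\log\frac{q_t(k_t)}{p_t(k_t\mid Z)} .\tag{16}
$$
Fix $t$. Given the earlier draws, let $Z'$ have the conditional $\mathbb Q$-law of $Z$ and be independent of $k_t$. The function $\log p_t(k\mid z)$ equals $\langle V_t(k),z\rangle$ plus a function of $k$ plus a function of $z$. Hence
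$$
\mathbb E_{\mathbb Q}\log\frac{q_t(k_t)}{p_t(k_t\mid Z)}
=\mathbb E_{\mathbb Q}\log\frac{q_t(k_t)}{p_t(k_t\mid Z')}-\mathbb E_{\mathbb Q}\langle V_t(k_t),\bar Z_t-\bar Z_{t-1}\rangle .
$$
The first term on the right is an average of relative entropies, so it is nonnegative.

Martingale increments are orthogonal, so $\sum_t\mathbb E_{\mathbb Q}\|\bar Z_t-\bar Z_{t-1}\|^2\le\mu^2$. By (16) and the Cauchy–Schwarz inequality, $I\le u'+v\mu$. With (15), this gives $\mu^2\le2\sigma^2(u'+v\mu)$, and hence
$$
\mu\le2\sigma^2v+\sigma\sqrt{2u'} .
$$
By the definition of $E$, however,
$$
\mu\ge\mathbb E_{\mathbb Q}\langle G(\tau),\bar Z_T\rangle=\mathbb E_{\mathbb Q}\langle G(\tau),Z\rangle\ge2\sigma^2v+\sigma\sqrt{2u}.
$$
Thus $u'\ge u$. ∎

### A.2 Proof of Lemma 4.2

The variable $w$ below acts as a score function, as in fingerprinting arguments (see Steinke and Ullman, 2015).

*The first model.* Put $\eta=d^{-1/2}\le1/4$. Fix a probability density $\pi$ supported on $[\log\frac12,\log\frac23]$ whose square root is $\Lambda$-Lipschitz on $\mathbb R$. Draw the following independently:

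- a number $t$ such that $\log t$ has density $\pi$;
- a uniform sign vector $\omega\in\{-1,1\}^d$;
- two gains $\zeta_0,\zeta_1$, each uniform on $\{1-\eta,1+\eta\}$.

Set $a=t\omega$. Given these variables, let all coordinates of $Y_0$ and $Y_1$ be independent signs, with $Y_j$ having mean $\zeta_ja$.

Put $t'=t\sqrt{\zeta_0\zeta_1}$ and $s=t'^2\in[\frac18,\frac{25}{36}]$. Given $(t,\zeta_0,\zeta_1)$, the $d$ coordinate pairs of $(Y_0,Y_1)$ are i.i.d. pairs of symmetric signs with correlation $s$. Their law depends only on $t'$.

*The second model.* Let $a'=t'\omega'$, where $\omega'$ is a uniform sign vector independent of $t'$. Given $a'$, let all coordinates of $Y_0$ and $Y_1$ be independent signs, with both vectors having mean $a'$.

The triple $(t',Y_0,Y_1)$ has the same law in both models. We couple the models so that this triple is shared.

*Parts (i) and (ii).* In each model the observations are i.i.d. given the parameter. In the first model, Hoeffding's lemma gives
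$$
\mathbb E\big[e^{v^\top(Y_j-a)}\mid a\big]\le e^{\|v\|^2/2}\cosh(\eta\,v^\top a)\le e^{\|v\|^2}.
$$
In the second model the cosh factor is absent. This proves (i).

Given $a'$, the variable $Y_0^\top a'/\sqrt d$ has mean $s\sqrt d\ge\sqrt d/8$ and variance at most one. This proves (ii).

*Part (iii).* Bayes' formula gives, coordinate by coordinate,
$$
\mathbb E[a\mid t,\zeta_0,\zeta_1,Y_0,Y_1]=s\,\frac{Y_0/\zeta_1+Y_1/\zeta_0}{1+sY_0Y_1},\qquad
\mathbb E[a'\mid t',Y_0,Y_1]=s\,\frac{Y_0+Y_1}{1+sY_0Y_1}.
$$
Let $W=1-\frac12(\zeta_0^{-1}+\zeta_1^{-1})$ and $w=\mathbb E[W\mid t']$. Given $t'$, the gains are exchangeable and independent of the data. Therefore
$$
\mathbb E[a\mid t',Y_0,Y_1]=(1-w)\,\mathbb E[a'\mid t',Y_0,Y_1].
$$
Since $w$ is a function of $t'$, the identity in (iii) follows. A direct calculation gives $\mathbb Ew=-1/(d-1)$ and $|W-\mathbb EW|\le2\eta$.

It remains to bound the variance of $w$. For each of the four values of $\zeta=(\zeta_0,\zeta_1)$, the conditional density $\pi_\zeta$ of $\log t'$ is a translate of $\pi$ by at most $2\eta$. Let $\bar\pi$ be the average of these four densities. Then $\pi_\zeta\le4\bar\pi$ and $|\sqrt{\pi_\zeta}-\sqrt{\bar\pi}|\le4\Lambda\eta$, so
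$$
|\pi_\zeta-\bar\pi|\le12\Lambda\eta\sqrt{\bar\pi}.
$$
Consequently, where $\bar\pi>0$,
$$
|w-\mathbb Ew|=\frac1{4\bar\pi}\Big|\sum_\zeta\big(W(\zeta)-\mathbb EW\big)(\pi_\zeta-\bar\pi)\Big|\le\frac{24\Lambda\eta^2}{\sqrt{\bar\pi}} .
$$
The support of $\bar\pi$ has length at most $2$. Hence $\operatorname{Var}(w)\le2(24\Lambda)^2/d^2$, which completes the proof. ∎
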